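# A Short Proof of Zhang's Convergence Bound for Regularized Learning in Hilbert Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Zhang's exponential bound on the distance between the empirical and population minimizers of a quadratically regularized convex risk in a Hilbert function space. The constants are the original ones. So are the assumptions: independent, identically distributed examples, and a Bernstein moment condition on the (sub)gradient in the population first order condition. The vector concentration inequality quoted in the original proof is replaced by one inequality for the hyperbolic cosine and two uses of convexity.

## 1 Introduction

A learning method receives independent examples $(x_1,y_1),\dots,(x_n,y_n)$ from an unknown distribution and returns a function $p$ that predicts $y$ from $x$. Let $L(a,y)$ be a real-valued loss, convex in $a$. The true and empirical risks of $p$ are

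$$R(p)=E\,L(p(x),y),\qquad R_n(p)=\frac1n\sum_{i=1}^n L(p(x_i),y_i).$$

We look for $p$ in a real Hilbert function space $H$, with inner product $u\cdot v$ and norm $\|u\|$. For a fixed $\lambda>0$, the target and its estimate are

$$\hat p=\arg\min_{p\in H}\Big[R(p)+\frac\lambda2\|p\|^2\Big], \tag{1}$$

$$\hat p_n=\arg\min_{p\in H}\Big[R_n(p)+\frac\lambda2\|p\|^2\Big]. \tag{2}$$

The main result of Zhang [11, Theorem 2.2] is an exponential tail bound for $\|\hat p_n-\hat p\|$ under a moment condition on the loss gradient at $\hat p$. Its proof reduces the question to an average of random vectors and then quotes a Hilbert space Bernstein inequality from [9]. The quoted step carries the difficulty. Indeed, for the linear loss $L(a,y)=-ya$, the difference $\hat p_n-\hat p$ is itself a centered average of independent vectors.

Our purpose is to prove the whole theorem, including that step, by elementary means. The probabilistic core is the single chain of inequalities (6) below. It applies directly to the uncentered gradients, and it involves no derivative of the norm and no auxiliary randomness. We then record two consequences for Lipschitz losses and bounded kernels.

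## 2 Convergence of the regularized predictor

As in [11], point evaluations are assumed continuous, so that $p(x)=p\cdot q_x$ for some $q_x\in H$. The existence of the minimizers and the measurability of the random vectors are taken as given. Put

$$g=L_1'(\hat p(x),y)\,q_x,$$

where $L_1'$ is the derivative of $L$ in its first argument, or a subgradient. Suppose that $E\|g\|<\infty$, and let $m=Eg$. The first order condition for (1) is

$$m=-\lambda\hat p. \tag{3}$$

For a differentiable loss with finite risk, it is checked as follows. Let $h\in H$ and $0<s\le1$. By convexity, the quotient $[L(\hat p(x)+sh(x),y)-L(\hat p(x),y)]/s$ lies between $g\cdot h$ and its value at $s=1$. Dominated convergence and the minimality of $\hat p$ give $(m+\lambda\hat p)\cdot h\ge0$ for every $h$, which is (3). For a nonsmooth loss, $L_1'$ denotes a subgradient for which (3) holds, both here and in [11].¹

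Let $g_i$ be the value of $g$ at the $i$th example, let $\bar g=\frac1n\sum_i g_i$, and let $d=\hat p_n-\hat p$. The convexity of $L$, the definition (2), and (3) give, in that order,

$$\bar g\cdot d\;\le\;R_n(\hat p_n)-R_n(\hat p)\;\le\;\frac\lambda2\big(\|\hat p\|^2-\|\hat p_n\|^2\big)\;=\;m\cdot d-\frac\lambda2\|d\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\lambda\|d\|\le2\|\bar g-m\|. \tag{4}$$

This is the reduction of [10, 11], written in one line.

To control $\bar g-m$, we use the convex function $\phi(u)=\cosh\|u\|$. For all $u,v\in H$,

$$\phi(u+v)+\phi(u-v)\le2\,\phi(u)\,\phi(v). \tag{5}$$

To see this, set $A=\|u\|^2+\|v\|^2$ and $B=2u\cdot v$. The left side equals

$$\sum_{k\ge0}\frac{(A+B)^k+(A-B)^k}{(2k)!}.$$

Odd powers of $B$ cancel, and the even powers have nonnegative coefficients. The sum therefore does not decrease when $B$ is replaced by $2\|u\|\|v\|\ge|B|$. It then becomes $\cosh(\|u\|+\|v\|)+\cosh(\|u\|-\|v\|)$, which is the right side of (5).

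Now fix $\theta>0$ and $u\in H$. The point $u+\frac\theta2(g-m)$ is the midpoint of $u+\theta g$ and $u-\theta m$, and $u-\theta m$ is the mean of $u-\theta g$. Convexity, Jensen's inequality and (5) thus give

$$
\begin{aligned}
E\,\phi\big(u+\tfrac\theta2(g-m)\big)
&\le\tfrac12E\,\phi(u+\theta g)+\tfrac12\phi(u-\theta m)\\
&\le\tfrac12E\big[\phi(u+\theta g)+\phi(u-\theta g)\big]\\
&\le\phi(u)\,E\,\phi(\theta g).
\end{aligned}\tag{6}
$$

Let $S_k=\frac\theta2\sum_{i\le k}(g_i-m)$. Conditioning on the first $k-1$ examples and taking $u=S_{k-1}$ in (6) gives $E\phi(S_k)\le E\phi(S_{k-1})\,E\phi(\theta g)$. Since $\phi(S_0)=1$, and $\|S_n\|\ge n\theta\lambda\|d\|/4$ by (4), we have proved the following.

**Theorem 2.1** *Suppose that $E\|g\|<\infty$ and that (3) holds. For every $\theta>0$,*

$$E\cosh\Big(\frac{n\theta\lambda}{4}\|\hat p_n-\hat p\|\Big)\le\big(E\cosh(\theta\|g\|)\big)^n .$$

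Only a scalar calculation remains. Suppose that $E\|g\|^l\le\frac b2\,l!\,M^l$ for all $l\ge2$. We may assume $b>0$, since otherwise $g=0$ and $d=0$ almost surely. For $0<s<1$ and $\theta=s/M$, the power series of $\cosh$ gives

$$E\cosh(\theta\|g\|)\le1+\frac b2\sum_{k\ge1}s^{2k}\le\exp\Big(\frac{bs^2}{2(1-s)}\Big).$$

Write $t=\lambda\delta/(4M)$ and choose $s=t/(b+t)$. Theorem 2.1, Markov's inequality and $\cosh r\ge e^r/2$ yield

$$P(\|d\|\ge\delta)\le2\exp\Big(-nst+\frac{nbs^2}{2(1-s)}\Big)=2\exp\Big(-\frac{nt^2}{2(b+t)}\Big).$$

Substituting the value of $t$, we arrive at Zhang's theorem.

**Theorem 2.2 ([11])** *Let $L_1'$ be the (sub)gradient in the first order condition (3). Suppose that, for some $b$ and $M>0$,*

$$E\big(|L_1'(\hat p(x),y)|\,\|q_x\|\big)^l\le\frac b2\,l!\,M^l\qquad\text{for all integers } l\ge2.$$

*Then, for every $\delta>0$,*

$$P(\|\hat p_n-\hat p\|\ge\delta)\le2\exp\Big(-\frac n8\cdot\frac{\lambda^2\delta^2}{4bM^2+\lambda\delta M}\Big).$$

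Only the even values of $l$ were used.

If instead $\|g\|\le\kappa M$, then $E\cosh(\theta\|g\|)\le\exp(\theta^2\kappa^2M^2/2)$. Applying Markov's inequality to Theorem 2.1 with $\theta=\lambda\delta/(4\kappa^2M^2)$ gives the next statement, which implies Corollary 2.1 of [11].

**Corollary 2.1** *Suppose that (3) holds, that $\|q_x\|\le\kappa$ for all $x$, and that $|L_1'|\le M$, where $\kappa,M>0$. For every $\delta>0$,*

$$P(\|\hat p_n-\hat p\|\ge\delta)\le2\exp\Big(-\frac{n\lambda^2\delta^2}{32\kappa^2M^2}\Big).$$

Let us compare this derivation with the existing ones. The use of $\cosh\|\cdot\|$ comes from Pinelis and Sakhanenko [7] and Pinelis [6]. The proof in [6, Theorems 3.1–3.3] is the shortest published route we know to the inequality quoted in [11], and it is the one followed in the recent accounts [4] and [5, Appendix B.1]. It differentiates $\cosh\|u+tv\|$ twice, bounds the second derivative, and integrates a Taylor remainder whose linear term has mean zero. To reach Theorem 2.2, one must also bound the moments of $g-m$ by those of $g$. Here (5) and (6) replace all of these steps.

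Another route is Yurinsky's martingale decomposition (see [6, Lemma 5.2] and [8, Chapter 6]). It bounds the fluctuations of $\|\bar g-m\|$ about its expectation, and then needs a separate estimate of that expectation. One can also expand the even powers of $\|\bar g-m\|$ over multi-indices, at the price of counting the surviving terms and again centering the moments. In return for their extra work, the methods of [6] apply beyond Hilbert spaces and give better constants when the centered moments are known. Its Theorem 3.5, combined with (4), also gives Corollary 2.1.

We do not claim (5) as new. It expresses the known fact that collinear vectors maximize the even moments of a sum with random signs. It is also a special case of Lemma 6 of Juškevičius and Šileikis [2], who use that lemma for martingales with bounded increments. The first two lines of (6) are a one-summand form of classical symmetrization [3, Chapter 6]. Our contribution is to join the two in (6), so that a single step removes the mean and handles unbounded summands.

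## 3 Generalization bounds

We illustrate Corollary 2.1 on the two learning problems treated in [11], following the deductions made there. Throughout this section, $\|q_x\|\le\kappa$ for all $x$.

### 3.1 Regression

Take Huber's loss with threshold $M>0$:

$$L(a,y)=\begin{cases}\frac12(a-y)^2&\text{if }|a-y|\le M,\\[2pt] M|a-y|-\frac12M^2&\text{otherwise.}\end{cases} \tag{7}$$

Assume $E|y|<\infty$, so that the risk is finite. The derivative $L_1'$ is bounded by $M$ and is 1-Lipschitz in $a$. Since $|d(x)|\le\kappa\|d\|$ and $m=-\lambda\hat p_n+\lambda d$, we have

$$R(\hat p_n)-R(\hat p)\le m\cdot d+\frac{\kappa^2}2\|d\|^2\le\lambda\|\hat p_n\|\,\|d\|+\Big(\frac{\kappa^2}2+\lambda\Big)\|d\|^2 .$$

Corollary 2.1 turns this into a probability bound.

**Theorem 3.1** *Use the loss (7), and suppose that $E|y|<\infty$ and $\|q_x\|\le\kappa$. For each $\delta>0$, with probability at least $1-2\exp(-n\lambda^2\delta^2/(32\kappa^2M^2))$,*

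$$R(\hat p_n)\le R(\hat p)+\lambda\delta\|\hat p_n\|+\delta^2\Big(\frac{\kappa^2}2+\lambda\Big).$$

Theorem 3.1 of [11] has the same conclusion, with 40 in place of 32 and with the restriction $\delta\le\kappa M/\lambda$.

### 3.2 Binary classification

Let $y\in\{\pm1\}$ and $L(a,y)=\max(1-ay,0)$. All subgradients are bounded by 1, and footnote 1 provides one that satisfies (3). Write

$$e(p,\gamma)=P(yp(x)\le\gamma),\qquad e_n(p,\gamma)=\frac1n\#\{i:y_ip(x_i)\le\gamma\},$$

where $(x,y)$ is a fresh example.

Fix $0<\eta<1$ and put $\delta=(\kappa/\lambda)\sqrt{32\ln(3/\eta)/n}$. By Corollary 2.1, $\|d\|\le\delta$ with probability at least $1-2\eta/3$. On this event,

$$e(\hat p_n,0)\le e(\hat p,\kappa\delta),\qquad e_n(\hat p,\kappa\delta)\le e_n(\hat p_n,2\kappa\delta).$$

Hoeffding's inequality [1] states that the average of $n$ independent $[0,1]$-valued variables falls more than $\varepsilon$ below its mean with probability at most $e^{-2n\varepsilon^2}$. As $\hat p$ does not depend on the sample, it follows that

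$$e(\hat p,\kappa\delta)\le e_n(\hat p,\kappa\delta)+\sqrt{\frac{\ln(3/\eta)}{2n}}$$

with probability at least $1-\eta/3$. Combining the three inequalities proves the following.

**Theorem 3.2** *Use the hinge loss with $y\in\{\pm1\}$, and suppose that $\|q_x\|\le\kappa$. For each $0<\eta<1$, with probability at least $1-\eta$,*

$$e(\hat p_n,0)\le e_n\Big(\hat p_n,\;4\kappa^2\sqrt{\frac{8\ln(3/\eta)}{\lambda^2n}}\Big)+\sqrt{\frac{\ln(3/\eta)}{2n}} .$$

The corresponding margin bound, stated after Theorem 3.3 of [11], has 10 in place of 8.

## 4 Conclusion

We have proved Zhang's convergence theorem, with its original hypotheses and constants, without quoting a concentration inequality. The geometry of the Hilbert space enters the probabilistic argument only through the two-point inequality (5). The midpoint argument (6) converts that inequality into an exponential moment bound for the estimator, and the usual scalar calculation finishes the proof.

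## Footnotes

¹ The subgradient may depend on $(x,y)$. Although Theorem 2.2 does not need this, a choice satisfying (3) exists under mild conditions (compare [8, Chapter 5]). Suppose that $R$ is finite and that $E|D^\pm|\,\|q_x\|<\infty$, where $D^-\le D^+$ are the one-sided derivatives of $L(\cdot,y)$ at $\hat p(x)$. Let $K$ be the set of vectors $E[(D^-+w(D^+-D^-))q_x]$, with $w=w(x,y)$ measurable and $0\le w\le1$. It is convex and weakly compact, being the image of a weak* compact convex subset of $L^\infty$ under a weak*-to-weak continuous affine map. For $h\in H$, we have $\max_{k\in K}k\cdot h=E\max(D^-h(x),D^+h(x))$. By dominated convergence this is the right derivative of $R$ at $\hat p$ along $h$, so it is at least $-\lambda\hat p\cdot h$. Hence no $h$ separates $-\lambda\hat p$ from $K$, and $-\lambda\hat p\in K$.

The theorem would be false for an arbitrary subgradient. Take $H=\mathbb R$, $p(x)=px$, $x$ uniform on $\{0,1\}$, $y=1$, the hinge loss, and $\lambda=1/2$. Then $\hat p=1$, and choosing the subgradient 0 at the kink makes $g=0$. Letting $M\to0$ in the bound would force $\hat p_n=\hat p$ almost surely, yet $\hat p_n=0$ whenever all $x_i=0$.
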